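# Finding the Soup: Sharp Accuracy Thresholds for Black-Box Preference Alignment at Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy souping personalizes a language model by mixing the logits of $K$ specialists. If some mixture matches the user's optimal soft Q-function to within $\delta$ at every prefix, it loses at most $T\delta^2/2$ on responses of length $T$, in units of the KL coefficient. We determine how small $\delta$ must be for an algorithm to serve the user by querying the specialists as black boxes. Suppose that $T$ is polynomially related to $K$, and that the vocabulary and Q-values are polynomially bounded. With access to next-token probabilities, polynomially many queries suffice in the worst case **if and only if** $\delta=O(\log K/\sqrt{KT})$. With access to the specialists' Q-values, the threshold is $\log K/\sqrt K$. The lower bounds hold for all adaptive algorithms, even when the user's preference vector is known and the best soup has vanishing loss. For example, with $T=K$ and six tokens, a soup of loss $O(K^{-1/4})$ can exist while attaining constant loss takes $2^{\Omega(K^{1/4})}$ next-token queries.

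## 1 Introduction

Spectral Souping (Chow et al., 2026) trains specialized policies offline and mixes them online for each new user. Its main theorem bounds the sub-optimality of the *best* mixture in terms of a logit approximation error, among other quantities. Its online phase is a logistic regression on the specialists' log-probabilities. One would like to join the two and prove that an efficient online phase succeeds whenever the approximation error makes the best soup nearly optimal.

We show how far this strengthening can go. A uniform error $\delta=o(1/\sqrt T)$ guarantees that a nearly optimal soup exists. At polynomial horizons, matching its performance with polynomially many forward passes requires $\delta=O(\log K/\sqrt{KT})$, and this accuracy is sufficient. Above that level, no choice of feedback, optimizer or decoder works on all instances if it sees only the specialists' output probabilities.

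The threshold depends on a choice made offline. Chow et al. describe one training method that learns value models and another that learns only policies, and they adopt the second because it is cheaper. We show that exact Q-values raise the tolerable error by a factor of order $\sqrt T$, to $\log K/\sqrt K$.

Two ideas give the first threshold. In the lower bound, a response encodes a slow random walk on a tree. The user's optimal policy drifts toward a hidden vertex, and the drift is so weak that it can be approximated very accurately without revealing that vertex. In the upper bound, the decoder takes gradient steps on the tokens that it has just sampled. A regret bound shows that this single decoder covers every soup consistent with the data.

Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 give the algorithm and the hard instances. Section 6 discusses earlier work, Section 7 lists open questions, and Appendix A contains the proofs.

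## 2 Preliminaries

### 2.1 The Language MDP and Policy Soups

States are strings of length at most $T$ over a vocabulary $\mathcal A$ of size $A$. Token $a$ takes state $s$ to $sa$, and a response is a string of length $T$. The reference policy $\pi_{\rm ref}$ has full support. We measure rewards in units of the KL coefficient $\beta$. A reward $r$ determines
$$Q(s,a)=r(s,a)+V(sa),\qquad V(s)=\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)},$$
with $V=0$ at length $T$. Its optimal policy is $\pi_{\rm ref}\,e^{Q-V}$. Every function $Q$ arises in this way, from the reward $Q(s,a)-V(sa)$.

Specialist $k\in\{1,\dots,K\}$ has reward $r_k$, with corresponding $Q_k,V_k,\pi_k$. Write $\mathbf Q=(Q_1,\dots,Q_K)$. A user is a probability vector $w$, with reward $r_w=\sum_kw_kr_k$ and corresponding $Q_w,V_w,\pi^*$. The soup with weights $\lambda\in\mathbb R^K$ is
$$\pi_\lambda(a|s)\propto\pi_{\rm ref}(a|s)\,e^{\lambda\cdot\mathbf Q(s,a)}.$$
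We call $\lambda$ *admissible* if $\|\lambda\|_1\le1$. After rescaling, this is the constraint of Chow et al.

The gap between $V_w(\emptyset)$ and the KL-regularized return of a response distribution $P$ is
$$\mathrm{Loss}(P)=\mathrm{KL}(P\,\|\,\pi^*).$$

Let $\|f\|_{\rm osc}=(\max f-\min f)/2$. If $p'\propto pe^f$, then $\mathrm{KL}(p'\|p)=\mathbb E_{p'}f+\log\mathbb E_{p'}e^{-f}$ and $\mathbb E_p[p/p']=\mathbb E_pe^f\,\mathbb E_pe^{-f}$. Hoeffding's lemma therefore gives
$$\mathrm{KL}(p'\|p)\le\tfrac12\|f\|_{\rm osc}^2,\qquad \mathbb E_p[p/p']\le e^{\|f\|_{\rm osc}^2}.\tag{1}$$

### 2.2 Online Alignment as a Query Problem

A **policy query** at any state $s$ returns $\pi_{\rm ref}(\cdot|s)$ and every $\pi_k(\cdot|s)$. A **critic query** also returns $\mathbf Q(s,\cdot)$. Algorithms may be randomized and adaptive, and a query budget is a hard cap. They do not see model weights, hidden features or the specialists' token-level rewards.

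We give the algorithm $w$ and all numerical parameters. User feedback then adds nothing. The total reward of a response $\tau$ is $\sum_kw_k\log(\pi_k(\tau)/\pi_{\rm ref}(\tau))$ plus a constant, so $2T$ policy queries simulate a Bradley–Terry comparison.

## 3 Accuracy Thresholds for Online Preference Alignment

**Assumption 1 (Accurate Basis).** For given $0\le\delta\le1\le B$, we have $|Q_k|\le B$ for all $k$, and some admissible $\lambda^*$ satisfies
$$|Q_w(s,a)-\lambda^*\cdot\mathbf Q(s,a)|\le\delta\qquad\text{for all }s,a.$$

In the linear representation $Q=\psi^\top\nu$ of Chow et al., one can take $\delta$ to be $\sup\|\psi\|_2$ times their logit approximation error $\|\nu_w-\sum_k\lambda_k^*\nu_k\|_2$. We use only Assumption 1, and not their representation lemma. By (1) and the chain rule, $\mathrm{Loss}(\pi_{\lambda^*})\le T\delta^2/2$.

**Theorem 1 (Query Upper Bounds).** Under Assumption 1, for every $\varepsilon\in(0,1]$, an algorithm can output a response whose law has loss at most $\varepsilon$, and also an admissible soup whose expected loss is at most $T\delta^2/2+\varepsilon$. It uses $\mathrm{poly}(K,T,A,B,1/\varepsilon)\cdot\Xi$ queries, where:

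**1. Policy queries:** $\Xi=\exp(20\delta\sqrt{KT}+T\delta^2)$.

**2. Critic queries:** $\Xi=\exp(22\delta\sqrt K)$.

**Theorem 2 (Query Lower Bounds).** There is an absolute constant $C$ with the following property. Let $n$ be a positive integer and put $\kappa=\min\{\sqrt n,\ n/\log K\}$. In each case below there is a family of instances satisfying Assumption 1, with uniform reference, $w=(\frac12,\frac12,0,\dots,0)$, and $\lambda^*$ a probability vector. Every algorithm making fewer than $2^{n-1}$ queries outputs, on some instance of the family, a response whose law has loss at least $n/2-1$.

**1. Policy queries:** if $\log(KT)\le n\le\min\{\sqrt K,T\}/C$, the family has
$$A=6,\qquad B\le CT,\qquad \delta\le\frac{Cn\kappa}{\sqrt{KT}}.$$

**2. Critic queries:** if $\log K\le n\le K^{1/4}/C$ and $h<T$ is a divisor of $n$, the family has
$$A=2^{n/h},\qquad B\le Cn^2,\qquad \delta\le\frac{Cn\kappa\sqrt h}{\sqrt K}.$$

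These bounds also apply to algorithms that output soup weights. Sampling from the soup costs $T$ further queries, and by convexity the resulting law has loss at most the soup's expected loss.

**Corollary 1 (Sharp Thresholds).** Let $K\to\infty$, $T=K^{\Theta(1)}$ and $\delta=\delta(K)\le1$. Consider all instances satisfying Assumption 1 with $A\le K$ and $B=KT$, or with any larger polynomial bounds. A response with loss at most $1$ can be produced on all of them

1. with $K^{O(1)}$ policy queries if and only if $\delta=O(\log K/\sqrt{KT})$;
2. with $K^{O(1)}$ critic queries if and only if $\delta=O(\log K/\sqrt K)$.

Both "only if" statements remain true when the best soup is promised to have loss $o(1)$.

For a quantitative example, take $T=K$ and $n=\lfloor K^{1/4}\rfloor$ in part 1 of Theorem 2. Then $\delta=O(K^{-5/8})$, so the best soup has loss $O(K^{-1/4})$. Polynomially many critic queries find a comparable soup. With fewer than $2^{n-1}$ policy queries, the worst-case loss is $\Omega(K^{1/4})$.

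**Remark 1 (Relation to Spectral Features).** The hard instances have exact linear representations. Let $e=Q_w-\lambda^*\cdot\mathbf Q$ and $\psi=(e/\delta,\ \theta r_1,\dots,\theta r_K,\ \theta\mathbf Q)$, with $\theta>0$ small enough that $\|\psi\|_2\le2$. All of $r_k,r_w,Q_k,Q_w$ are linear in $\psi$, with logit approximation error $\delta$. The uniform reference has zero token embeddings and no dependence on history. The lower bounds concern algorithms that use the specialists' outputs and cannot read such a $\psi$.

**Remark 2 (What Critics Provide).** A policy determines $Q_k$ only up to a function of the state. With token-level rewards, as in Chow et al., this offset is unknown. Critics help because Assumption 1 also constrains the offsets. If we assume only $\|Q_w(s,\cdot)-\lambda^*\cdot\mathbf Q(s,\cdot)\|_{\rm osc}\le\delta$, the threshold is $\log K/\sqrt{KT}$ for both kinds of query (Appendix A.6).

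## 4 The Algorithm

Define $g(s,a)=\prod_k\pi_k(a|s)^{w_k}$, which is observable, and $Z(s)=\exp(V_w(s)-\sum_kw_kV_k(s))$. Then $Z=1$ at length $T$, and
$$\pi^*(a|s)=\frac{g(s,a)Z(sa)}{Z(s)},\qquad Q_w(s,a)=w\cdot\mathbf Q(s,a)+\log Z(sa).\tag{2}$$
The main task is thus to estimate $\log Z$.

**Lemma 1 (Evaluation).** Suppose Assumption 1 holds, $0<\xi\le\delta$ and $0<\zeta<1$. The procedure below answers $N$ adaptive requests for values of $\log Z$ with $\mathrm{poly}(K,T,B,N,1/\xi,1/\zeta)\cdot\Xi$ queries. With probability at least $1-\zeta$, every answer is correct to within $\xi$.

**Rows and batches.** The procedure fits a linear model to *rows* $(x,y)$.

- With policy queries, each pair of tokens $a,b$ gives a row at $s$, with $x=\frac12(\mathbf Q(s,a)-\mathbf Q(s,b))$ and $y=\frac12(Q_w(s,a)-Q_w(s,b))$. Set $m=T$.
- With critic queries, each token $a$ gives a row at $s$, with $x=\mathbf Q(s,a)$ and $y=Q_w(s,a)$. Set $m=1$.

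In both cases $x$ is observable and $|y-\lambda^*\cdot x|\le\delta$. By (2), $\xi$-accurate values of $\log Z$ at one or two children of $s$ give a $\xi$-accurate label $\hat y$.

The procedure maintains an admissible $\hat\lambda$, initially $0$, and a matrix $\Gamma$, initially $4m\delta^2I$. The *leverage* of a row is $x^\top\Gamma^{-1}x$. A batch of at most $m$ rows is *novel* if its total leverage exceeds $6K$.

**Trials.** A trial at $s$ either returns an estimate of $\log Z(s)$ or aborts with a novel batch. At length $T$ it returns $0$. Otherwise it draws independent copies of a variable $Y$, defined next, and returns the logarithm of their median of means.

*With policy queries*, start at $s$ with an empty batch and with weights $\hat\lambda$. At each state $s_t$, with current weights $\lambda_t$:

1. Add a row at $s_t$ of greatest leverage to the batch. Abort if the batch is novel.
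2. Draw $a_t\sim\pi_{\lambda_t}(\cdot|s_t)$.
3. Set $\lambda_{t+1}=\lambda_t+\eta\,\Gamma^{-1}\nabla_\lambda\log\pi_{\lambda_t}(a_t|s_t)$, where $\eta=\delta\sqrt{T/K}$.

At length $T$, output $Y=\prod_t g(s_t,a_t)/\pi_{\lambda_t}(a_t|s_t)$.

*With critic queries*, use a particle filter guided by $\hat Z(s'a)=\exp((\hat\lambda-w)\cdot\mathbf Q(s',a))$. Start with one particle at $s$, of weight $1$, and put $N_p=\lceil T\Xi\rceil$. Given particles $s_i$ with weights $\omega_i$:

1. Abort if a single row at some $s_i$ is novel.
2. Compute $S=\sum_{i,a}\omega_i\,g(s_i,a)\hat Z(s_ia)$, and draw $N_p$ children independently with probabilities proportional to the summands.
3. Give each drawn child $s'$ the weight $S/(N_p\hat Z(s'))$.

At length $T$, output the total weight $Y$.

**Handling an abort.** To answer a request, run a trial. If it aborts, try to label its batch by running trials at the required children. If one of those aborts, discard the current batch and try to label the new one. Once a batch has been labeled, store its rows and set
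$$\Gamma\leftarrow\Big(1-\frac1{2K}\Big)\Gamma+\frac1{2K}\sum_{x\in\text{batch}}xx^\top.$$
Choose an admissible $\hat\lambda$ with $|\hat\lambda\cdot x-\hat y|\le2\delta$ on all stored rows, keeping the old value if none exists. Then retry the original request.

## 5 Hard Instances

The reference is uniform and $A$ is even. Specialists 1 and 2 hide a target, and the others supply a good soup for every possible target.

**Hiding the target.** Fix $T_0<T$ and a set $U$ with $|U|\ge2^n$. Suppose we have disjoint sets $E_u\subset\mathcal A^{T_0}$ and functions $R_u:\mathcal A^{T_0}\to[0,J]$, for $u\in U$, such that
$$R_u=0\text{ outside }E_u,\qquad \mathbb E_{\rm ref}\,e^{R_u}\ge e^n.\tag{3}$$
Fix a balanced sign function $\sigma$ on $\mathcal A$. In instance $u$, the rewards $r_1,r_2$ vanish except at states of length $T_0$, where
$$r_{1,2}(s,a)=\log\Big(1\pm\sigma(a)\sqrt{1-e^{2(R_u(s)-J)}}\Big).$$
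Then $V_1=V_2=0$ everywhere and $|Q_1|,|Q_2|\le2J+1$. The user's reward is $R_u(s)-J$ at length $T_0$ and zero elsewhere. Hence
$$V_w(s)=W_u(s)-J,\qquad W_u(s):=\log\mathbb E_{\rm ref}[e^{R_u}\mid s],\qquad |s|\le T_0.\tag{4}$$

**Lemma 2 (Hiding).** Suppose (3) holds and the query answers for specialists $3,\dots,K$ do not depend on $u$. Then every algorithm making fewer than $2^{n-1}$ queries has loss at least $n/2-1$ for some $u$.

**Encoding the target.** Targets will be vertices of a rooted tree. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$.

**Lemma 3 (Prefix Codes).** Let $K$ be sufficiently large, $\log K\le n\le\sqrt K/2$ and $1\le h\le n$. Consider a tree of depth $h$ with at most $2^{n+1}$ vertices per level. There are vectors $c(v)\in[-h,h]^K$ for all vertices $v$, and probability vectors $\lambda_u$ supported on $\{3,\dots,K\}$ for vertices $u$ of depth $h$, such that
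$$|\lambda_u\cdot c(v)-\mathbf 1[v\preceq u]|\le\mu,\qquad \mu=O\big(\kappa\sqrt{h/K}\big).$$

For critic queries it is enough to reward a single string. That construction has large logits and gains nothing from a long horizon. For policy queries we spread each decision over many reversible steps.

**The slow walk.** Take the infinite 3-regular tree with a distinguished root, and let $U$ be its $3\cdot2^{n-1}$ vertices of depth $n$. Subdivide every edge into $M$ segments, where
$$M=\big\lfloor\sqrt{(T-1)/(12n)}\big\rfloor,\qquad T_0=12nM^2.$$
The words "vertex", "edge" and "depth" will refer to the original tree. Every point of the subdivided tree has degree two or three, so the six tokens can be divided equally among its neighbors. A string $s$ then describes a walk from the root to a point $X(s)$. Under the reference this is simple random walk.

Extend the path from the root to $u$ to an infinite ray. For a vertex $v$ whose path from the root shares $j$ edges with this ray, put
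$$\Phi_u(v)=4^{\,2j-\mathrm{depth}(v)}.$$
At each vertex, $\Phi_u$ is multiplied by $4$ along one incident edge and by $1/4$ along the other two. At the point $i$ segments along an edge from its lower-valued endpoint $v$, give $\Phi_u$ the value $\Phi_u(v)\varphi(i/M)$, where
$$\varphi(y)=\cosh(\alpha y)+\sqrt5\sinh(\alpha y),\qquad \alpha=\operatorname{arccosh}(3/2).$$
This is consistent because $\varphi(0)=1$ and $\varphi(1)=4$. Finally, let $E_u$ be the set of strings of length $T_0$ whose walk ends at or below $u$, and set
$$\rho=\cosh(\alpha/M),\qquad H_u(s)=e^n\rho^{-|s|}\Phi_u(X(s)),\qquad R_u=\log(1+H_u\mathbf 1_{E_u}).\tag{5}$$

Appendix A.5 shows that, up to a negligible error, each optimal logit is a combination of the indicators $\mathbf 1[v\preceq u]$ with total coefficient mass $O(1/M)$. Lemma 3 then gives error $O(\mu/M)$, which is the source of the factor $1/\sqrt T$.

## 6 Related Work

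**Policy Composition.** Merging specialists for personalization was studied by Jang et al. (2023), Shi et al. (2024) and Chow et al. (2026). Disagreement between soft policies acts as a penalty on earlier choices (Hunt et al., 2019), and our first two specialists use this known effect. Kurennoy et al. (2026) illustrate it for language models and prove budget lower bounds for methods that select among independent rollouts of a fixed decoder. Our bounds allow arbitrary adaptive queries and hold under the promise that a nearly optimal soup exists.

**Approximate Linear Representations for RL.** The closest positive result is that of Foster et al. (2025), who show that MDPs with linear KL-regularized optimal Q-functions are learnable with resets. The closest lower bounds are those of Du, Kakade, Wang and Yang (2020) and Lattimore et al. (2020), where nearly orthogonal features make misspecified unregularized problems hard. The square-root dependence on dimension comes from that work, and our critic instance adapts their construction. Hiding a target behind a signal that decays in time appears in Weisz et al. (2021). Recursing on uncertain states follows Du, Lee, Mahajan and Wang (2020), and coupling to an ideal run follows Yin et al. (2022). The matrix update is a form of Wynn's (1970) design algorithm, and the polynomial codes in Lemma 3 are those of DeVore (2007).

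**Sampling with Imperfect Guidance.** Rough partition-function estimates suffice for accurate sampling (Sinclair and Jerrum, 1989). Rohatgi et al. (2025) and Golowich et al. (2026) develop this principle for language models when an approximate value function is supplied. Our critic trial is a standard particle filter, with a variance bound of the type in Cérou et al. (2011). For policy queries, extrapolating each logit separately and then using importance sampling gives the exponent $O(KT\delta^2)$. We replace it by its square root, which is what reaches the threshold. The tool is online gradient descent (Zinkevich, 2003) used as a universal code in the sense of Shtarkov (1987). Our final fitting step is the reduction of Ross et al. (2011).

## 7 Conclusion

An approximation guarantee for the best soup does not by itself give an efficient online phase. In the polynomial regime of Corollary 1, the tolerable error is of order $\log K/\sqrt{KT}$ with policies and $\log K/\sqrt K$ with critics.

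We have not determined the exact cost far above these thresholds. With $\Delta=\delta\sqrt{KT}$, our policy bounds have exponents of order $\Delta^{2/3}$ and $\Delta$ there. The gap is the factor $\kappa$ in Lemma 3, so better low-rank approximations of the ancestor matrix would narrow it. The sharp critic lower bound also uses a vocabulary of size about $K$, and we do not know the correct logarithmic factor for a fixed vocabulary.

## Appendix A: Derivations of Results in Sections 3–5

### A.1 Proof of Lemma 1

**Number of trials.** We use $\det(I+G)\ge1+\operatorname{tr}G$ for $G\succeq0$. Updating on a novel batch multiplies $\det\Gamma$ by at least
$$\Big(1-\frac1{2K}\Big)^K\Big(1+\frac{6K}{2K}\Big)\ge2.$$
Since $\|x\|_2^2\le KB^2$, we always have $\Gamma\preceq4mKB^2I$. There are therefore at most $N_0=K\log_2(KB^2/\delta^2)$ updates.

The rows of a batch lie at or below the starting state of the trial that produced it. The trials used to label it thus start at strictly longer states. Trials at length $T$ never abort, so a chain of aborts involves at most $T$ batches and ends in an update. Each batch needs at most $2m$ trials. In total there are at most $N_1=N+N_0(1+2mT)$ trials.

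**An invariant.** Suppose every estimate returned so far is $\xi$-accurate. Then $\lambda^*$ satisfies all stored constraints, so $\hat\lambda$ does too. Thus $v=\lambda^*-\hat\lambda$ has $|v\cdot x|\le4\delta$ on every stored row, and $\|v\|_2\le2$. The matrix $\Gamma$ is a convex combination of its initial value and the matrices $\sum xx^\top$ of the stored batches. Hence
$$\|\lambda^*-\hat\lambda\|_\Gamma^2:=v^\top\Gamma v\le16m\delta^2.\tag{6}$$

It suffices to show that, under (6), a trial returns an inaccurate estimate with probability at most $\zeta/N_1$. A union bound over the first inaccurate return then proves the lemma.

For each kind of trial we define an *ideal* version that never aborts and agrees with the real version until the latter aborts. An inaccurate real return is then also an inaccurate ideal return. If the ideal variable has mean $Z(s)$ and second moment at most $bZ(s)^2$, the median of means of $O(b\,\xi^{-2}\log(2N_1/\zeta))$ copies has the required accuracy and confidence. It remains to bound $b$.

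**Policy trials.** Let $t_*$ be the time of the abort, or $T$ if there is none. From time $t_*$ on, the ideal version samples from $\pi^*$ and uses those probabilities in $Y$. Call its law on continuations $q$. Telescoping (2) gives $Y=Z(s)\pi^*(\tau|s)/q(\tau)$, so $\mathbb EY=Z(s)$.

The gradient $\gamma_t=\nabla_\lambda\log\pi_{\lambda_t}(a_t|s_t)$ equals $\mathbf Q(s_t,a_t)-\mathbb E_{a\sim\pi_{\lambda_t}}\mathbf Q(s_t,a)$. This is twice an average of row vectors at $s_t$. The batch is not novel before $t_*$, so $\sum_{t<t_*}\|\gamma_t\|_{\Gamma^{-1}}^2\le24K$. The update rule gives
$$2\eta\,\gamma_t\cdot(\lambda^*-\lambda_t)=\|\lambda_t-\lambda^*\|_\Gamma^2-\|\lambda_{t+1}-\lambda^*\|_\Gamma^2+\eta^2\|\gamma_t\|_{\Gamma^{-1}}^2.$$
Sum this identity, and use (6) and the concavity of $\lambda\mapsto\log\pi_\lambda(a|s)$. On every continuation,
$$\sum_{t<t_*}\log\frac{\pi_{\lambda^*}(a_t|s_t)}{\pi_{\lambda_t}(a_t|s_t)}\le\frac{8T\delta^2}{\eta}+12K\eta=20\delta\sqrt{KT}.$$
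Consequently,
$$\frac{\mathbb EY^2}{Z(s)^2}=\mathbb E_{\pi^*}\prod_{t<t_*}\frac{\pi^*(a_t|s_t)}{\pi_{\lambda_t}(a_t|s_t)}\le e^{20\delta\sqrt{KT}}\;\mathbb E_{\pi^*}\prod_{t<t_*}\frac{\pi^*(a_t|s_t)}{\pi_{\lambda^*}(a_t|s_t)}\le\Xi.$$
For the last step, the event $t<t_*$ is determined by $s_t$, and each factor has conditional mean at most $e^{\delta^2}$ by (1). So $b=\Xi$, and each copy costs at most $T$ queries.

**Critic trials.** The ideal version uses $\hat Z=Z$ on novel rows. On any other row, (6) and Cauchy–Schwarz give
$$|\log\hat Z-\log Z|=|\hat\lambda\cdot x-y|\le\delta+4\delta\sqrt{6K}\le11\delta\sqrt K.$$
Thus $Z/\hat Z\in[\Xi^{-1/2},\Xi^{1/2}]$. Under any distribution, the second moment of this ratio is at most $\Xi$ times its squared mean.

Consider $Y_t=\sum_i\omega_iZ(s_i)$ at level $t$. It starts at $Z(s)$ and ends at $Y$. Given the current particles, $Y_{t+1}$ is $S$ times an average of $N_p$ independent copies of $Z/\hat Z$. By (2), its conditional mean is $\sum_{i,a}\omega_ig(s_i,a)Z(s_ia)=Y_t$. Its conditional second moment is at most $(1+\Xi/N_p)Y_t^2$. Therefore $\mathbb EY=Z(s)$, and we may take $b=(1+1/T)^T\le3$. Each copy costs $O(T^2\Xi)$ queries. ∎

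### A.2 Proof of Theorem 1

Replacing $\delta$ by $\max\{\delta,\varepsilon/(KT)\}$ changes $\Xi$ by at most a constant factor and adds at most $\varepsilon/2$ to $T\delta^2/2$. So we may assume that $1/\delta$ is polynomially bounded.

Since $|\log(g/\pi_{\rm ref})|\le2B$, equation (2) gives $|\log Z|\le2BT$. Clip the answers of Lemma 1 to this range and substitute them into (2). With $A$ requests, this gives an estimate $\hat Q(s,\cdot)$ of $Q_w(s,\cdot)$. With policy queries it is known only up to an additive constant, which affects nothing below. Put $L=4BT$. The error of $\hat Q$ is always at most $L$, and with probability at least $1-\zeta$ it is at most $\xi$ throughout the run.

**Producing a response.** Draw each token with probability proportional to $\pi_{\rm ref}e^{\hat Q}$. The chain rule, convexity of KL and (1) bound the loss by $T(\xi^2+L^2\zeta)/2$.

**Producing a soup.** In round $i=1,\dots,N_2$, draw a response from $\pi_{\lambda^{(i)}}$, with states $s_t$, and form the convex function
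$$\ell_i(\lambda)=\tfrac12\sum_{t<T}\|\lambda\cdot\mathbf Q(s_t,\cdot)-\hat Q(s_t,\cdot)\|_{\rm osc}^2.$$
On the admissible set each seminorm is at most $L$, so subgradients have Euclidean norm at most $G=TLB\sqrt K$. This set has diameter $2$. Choosing the $\lambda^{(i)}$ by projected online gradient descent (Zinkevich, 2003) guarantees
$$\sum_i\ell_i(\lambda^{(i)})\le\sum_i\ell_i(\lambda^*)+2G\sqrt{N_2}.$$

Let $\ell_i^0$ be the same function with $Q_w$ in place of $\hat Q$. Then $\ell_i^0(\lambda^*)\le T\delta^2/2$, and (1) gives $\mathbb E\,\mathrm{Loss}(\pi_{\lambda^{(i)}})\le\mathbb E\,\ell_i^0(\lambda^{(i)})$. Also $\mathbb E\sup_\lambda|\ell_i-\ell_i^0|\le TL(\xi+L\zeta)$, where the supremum is over admissible $\lambda$. A uniformly random iterate therefore has expected loss at most
$$T\delta^2/2+2TL(\xi+L\zeta)+2G/\sqrt{N_2}.$$
Taking $1/\xi$, $1/\zeta$ and $N_2$ to be sufficiently large polynomials proves both claims. ∎

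### A.3 Proof of Lemma 2

Run the algorithm against the oracle obtained by replacing $R_u$ with $0$ in specialists 1 and 2. This oracle does not depend on $u$, and it agrees with instance $u$ outside $E_u$.

The queried states and the length-$T_0$ prefix of the output together meet at most $2^{n-1}$ of the sets $E_u$. So for some $u$ they all avoid $E_u$ with probability at least $1/2$. On that event, the run on instance $u$ with the same random choices is identical.

Thus the output prefix lies outside $E_u$ with probability at least $1/2$. Under $\pi^*$, the prefix has law proportional to $e^{R_u}$, so by (3) the same event has probability at most $e^{-n}$. Data processing gives $\mathrm{Loss}\ge n/2-\log2$. ∎

### A.4 Proof of Lemma 3

For the root, let $c$ be the all-ones vector. Give each other level its own block of $D=\lfloor(K-2)/h\rfloor$ coordinates among $3,\dots,K$. Note that $D\ge K/(2h)\ge\sqrt K$.

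On the block of each level we construct probability vectors $p(v)$ and vectors $c_0(v)$ with entries in $[-1,1]$ such that
$$p(v)\cdot c_0(v)=1,\qquad |p(v)\cdot c_0(v')|=O(\kappa/\sqrt D)\quad(v\ne v').$$
The lemma then follows with $c(v)=h\,c_0(v)$ and $\lambda_u=\frac1h\sum p(v)$, where the sum is over non-root $v\preceq u$. We use the better of two constructions.

*Polynomial codes.* Choose a prime $q\in[\sqrt D/2,\sqrt D]$. Assign to the vertices distinct polynomials over $\mathbb F_q$ of degree less than $\lceil(n+1)/\log_2q\rceil$. Let $c_0(v)$ be the indicator of the polynomial's graph in $\mathbb F_q^2$, and let $p(v)=c_0(v)/q$. Two graphs share at most $(n+1)/\log_2q$ points, so the error is $O(n/(\sqrt D\log K))$.

*Random codes.* Let $D'=\lfloor D/2\rfloor$. By Hoeffding's inequality and a union bound, there are vectors $z(v)\in\{\pm1\}^{D'}$ whose pairwise inner products have absolute value $O(\sqrt{nD'})$. Let $c_0(v)=(z(v),-z(v))$, and let $p(v)$ be its positive part divided by $D'$. Then $p(v)\cdot c_0(v')=z(v)\cdot z(v')/D'$, so the error is $O(\sqrt{n/D})$. ∎

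### A.5 Proof of Theorem 2

**Part 1.** Use the slow walk of Section 5. For large $C$ we have $M\ge1$, $M=\Theta(\sqrt{T/n})$ and $T_0<T$.

*Step 1: $H_u$ is a martingale under the reference.* We check that the average of $\Phi_u$ over the neighbors of a point is $\rho$ times its value there. Inside an edge this follows from the addition formulas for $\cosh$ and $\sinh$. At a vertex, write $\varsigma=\sinh(\alpha/M)$. Since $\varphi(1)=4$ and $\varphi'(1)=2\sqrt5\,\alpha$, the sum over the three neighbors, divided by the value at the vertex, is
$$\varphi(1/M)+\tfrac24\,\varphi(1-1/M)=(\rho+\sqrt5\,\varsigma)+\tfrac12(4\rho-2\sqrt5\,\varsigma)=3\rho.$$

We have $0.96<\alpha<1$, and $\frac5{12}x^2\le\log\cosh x\le\frac12x^2$ on $[0,1]$. So $1/(3M^2)\le\log\rho\le1/(2M^2)$. Also $0\le\varphi'/\varphi\le\sqrt5$ on $[0,1]$. Hence
$$|\log H_u(sa)-\log H_u(s)|\le3/M.\tag{7}$$
Since $H_u(\emptyset)=e^n$, it follows that $R_u\le J:=5T$.

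*Step 2: the truncation in (5) is negligible.* Outside the subtree of $u$ we have $\Phi_u\le4^n$. So for $s\in\mathcal A^{T_0}\setminus E_u$,
$$H_u(s)\le e^n4^ne^{-4n}\le e^{-n}.$$
The martingale property now gives $1+H_u(s)-e^{-n}\le e^{W_u(s)}\le1+H_u(s)$ for $|s|\le T_0$. At the root this proves (3). Since $W_u\ge0$, it also gives
$$0\le\log(1+H_u(s))-W_u(s)\le e^{-n}.\tag{8}$$

*Step 3: each logit is a small combination of ancestor indicators.* Fix $(s,a)$ with $|s|<T_0$, and put
$$F_u=\log\frac{1+H_u(sa)}{1+H_u(s)}.$$
By (7), $|F_u|\le3/M$. The step from $X(s)$ to $X(sa)$ lies in one edge. Let $z$ be the deeper endpoint of that edge, let $d=\min\{n,\mathrm{depth}(z)\}$, and let $z_i\preceq z$ be the vertex of depth $i$. Define $j(u)=\max\{i\le d:z_i\preceq u\}$, which takes every value in $\{0,\dots,d\}$.

We claim that $F_u=f(j(u))$ for a function $f$ that is monotone on $\{0,\dots,d-1\}$.

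- If $j(u)=j<d$, the paths to both endpoints of the edge share exactly $j$ edges with the ray. On this edge, $\Phi_u$ is then $16^j$ times a function independent of $u$. So $F_u=\log\frac{1+16^jb'}{1+16^jb}$ for fixed $b,b'>0$, which is monotone in $j$.
- If $j(u)=d$ and $\mathrm{depth}(z)\le n$, the edge lies on the ray, and $\Phi_u$ on it is the same for all such $u$.
- If $j(u)=d$ and $\mathrm{depth}(z)>n$, there is only one such target, $u=z_n$.

This proves the claim. Put $\theta_0=f(0)$ and $\theta_i=f(i)-f(i-1)$. Then
$$F_u=\sum_{i=0}^d\theta_i\mathbf 1[z_i\preceq u],\qquad \sum_{i=0}^d|\theta_i|=|f(0)|+|f(d-1)-f(0)|+|f(d)-f(d-1)|\le\frac{15}M.$$

*Step 4: the remaining specialists.* Apply Lemma 3 with $h=n$, and set $\mathbf f(s,a)=\sum_i\theta_i\,c(z_i)$. This vector does not depend on $u$. Its entries are at most $15n$ in absolute value, and $|\lambda_u\cdot\mathbf f(s,a)-F_u|\le15\mu/M$. For $k\ge3$ define
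$$Q_k(s,a)=\begin{cases}V_w(s)+\mathbf f_k(s,a),&|s|<T_0,\\ V_w(s),&|s|\ge T_0.\end{cases}\tag{9}$$
The offsets $V_w(s)$ do not affect the policies, so $\pi_k$ does not depend on $u$ and Lemma 2 applies. All Q-values are $O(T)$.

Take $\lambda^*=\lambda_u$. For $|s|\ge T_0$ we have $Q_w(s,a)=V_w(s)$, so the error is zero. For $|s|<T_0$ we have $Q_w(s,a)=V_w(sa)$. Since $\lambda_u$ is a probability vector, (4) and (8) give
$$|Q_w(s,a)-\lambda_u\cdot\mathbf Q(s,a)|=|W_u(sa)-W_u(s)-\lambda_u\cdot\mathbf f(s,a)|\le\frac{15\mu}M+e^{-n}.$$
Here $\mu=O(\kappa\sqrt{n/K})$, $1/M=O(\sqrt{n/T})$ and $e^{-n}\le1/(KT)$. The error is therefore $O(n\kappa/\sqrt{KT})$.

**Part 2.** Take $T_0=h$, $U=\mathcal A^h$, $E_u=\{u\}$, $J=2n$ and $R_u=J\mathbf 1_{E_u}$. Condition (3) holds because $2^{-n}e^{2n}\ge e^n$. For $|s|\le h$,
$$W_u(s)=v_{|s|}\mathbf 1[s\preceq u],\qquad v_t=\log\big(1+(e^J-1)A^{t-h}\big)\in[0,J].$$
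Let $s'=sa$ if $|s|<h$, and $s'=s$ if $|s|=h$. Then $Q_w(s,a)=W_u(s')-J$ at these states, and $Q_w=0$ at longer states.

Apply Lemma 3 to the tree of strings of length at most $h$. For $k\ge3$, set $Q_k(s,a)=v_{|s'|}c_k(s')-J$ when $|s|\le h$, and $Q_k=0$ otherwise. These functions do not depend on $u$, so Lemma 2 applies to critic queries. All Q-values are $O(n^2)$, and $\lambda^*=\lambda_u$ has error at most $J\mu=O(n\kappa\sqrt{h/K})$. ∎

### A.6 Proof of Corollary 1 and Remark 2

Below the respective thresholds, $\Xi=K^{O(1)}$, and Theorem 1 applies.

For the converse, fix a large integer $h$ and put $n=h\lfloor\log_2K\rfloor$. Then $\kappa=O(h)$, and the hypotheses of Theorem 2 hold for all large $K$. Its two families have $A\le K$ and $B\le KT$, and their errors are
$$O\Big(\frac{h^2\log K}{\sqrt{KT}}\Big)\qquad\text{and}\qquad O\Big(\frac{h^{5/2}\log K}{\sqrt K}\Big).$$
Suppose the ratio of $\delta$ to the relevant threshold is unbounded. Then the corresponding family satisfies Assumption 1 with error $\delta$ for infinitely many $K$. For those $K$, loss at most $1$ requires $2^{n-1}\ge\frac12(K/2)^h$ queries. Since $h$ is arbitrary, no polynomial budget suffices.

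For fixed $h$, the soup $\pi_{\lambda_u}$ has loss $O(\log^2K/K)$ in both families. This follows from (1), using in the critic family that the error is zero after the first $h+1$ tokens.

For Remark 2, the policy algorithm and its analysis use the approximation assumption only through differences between tokens at a common state. They therefore work under the weaker assumption. Conversely, delete the offsets $V_w(s)$ from (9). The weaker assumption still holds with the same $\delta$, and $Q_3,\dots,Q_K$ no longer depend on $u$. Lemma 2 then gives the bound in part 1 of Theorem 2 for critic queries as well. ∎
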